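# Minimum Distance Index for BSS, Chance Level, Information and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider real or complex valued linear blind source separation of $d$ signals from whitened $p$-variate observations, and ask how much information about the mixing matrix a given value of the minimum distance index certifies. The mixing matrix is uniformly distributed on the orthogonal or unitary group, and $p\to\infty$ with $d/p\to\gamma\in[0,1]$. We find the exact exponential rate of the largest probability with which a fixed unmixing matrix reaches a given index value in $(0,1)$. The rate is explicit, and it is also the covering exponent and the rate-distortion function of the index. It does not change if the worst signal replaces the average signal. It has a third-order singularity when $\gamma=1$ and is analytic otherwise. Under Gaussian noise, it gives a lower bound for the sample size in terms of the negentropy of the signals.

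*Keywords:* blind source separation, performance indices, large deviations, rate-distortion theory.

## 1. Introduction

In blind source separation (BSS), one tries to recover latent signals from their linear mixtures, see Comon and Jutten (2010). Competing methods are commonly compared by the minimum distance index (MDI) of Ilmonen, Nordhausen, Oja, and Ollila (2010). Lietzén, Virta, Nordhausen, and Ilmonen (2020) extended the index to complex valued models in which only $d$ of the $p$ sources are of interest. They also asked what is gained when the index drops, say, from 0.2 to 0.1, and answered in terms of signal-to-noise ratios and correlations.

Those interpretations describe the quality of the output. In this paper, we ask instead how hard the value was to obtain. How likely is it to be reached by guessing, and how many bits about the mixing matrix must an algorithm have extracted to reach it?

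For large $p$, one explicit function $J_\gamma$, with $\gamma=\lim d/p$, answers both questions. In the whitened complex model with a uniformly distributed mixing matrix, the best guess reaches $\mathrm{MD}^2\le m$ with probability $\exp\{-dp\,(J_\gamma(m)+o(1))\}$. Moreover, $dp\,(J_\gamma(m)+o(1))$ nats are necessary and sufficient. In the real model the exponents are halved. For square matrices,

$$
J_1(m)=\begin{cases}1-m, & 3/4\le m\le 1,\\[2pt] \frac14-\frac12\log\left(2-2\sqrt{1-m}\right), & 0<m\le 3/4.\end{cases}
$$

The closest earlier results concern volumes of balls in matrix manifolds. Dai, Liu, and Rider (2008) treat small balls and quantization on Grassmann manifolds, which covers $d=1$. Wei, Pitaval, Corander, and Tirkkonen (2015) and Pitaval, Wei, Tirkkonen, and Hollanti (2016) give Gaussian and spherical cap approximations for Frobenius balls in unitary groups and Stiefel manifolds. Kabluchko and Prochno (2021) prove large deviation principles for Stiefel matrices with $d$ fixed. The function $J_1$ appears as the rate for the trace of a Haar unitary matrix in the model of Gross and Witten (1980) and Wadia (1980), see Johansson (1998) for a rigorous treatment. Brézin and Gross (1980) computed the corresponding integral with a general external field, and Guionnet and Huang (2021) give a variational formula for rectangular spherical integrals.

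These results do not determine the exponent of the MDI when $d$ grows with $p$. The index allows the accuracy to be divided unevenly between the signals, and the rows of an estimate need not be orthogonal. One thus has to control a supremum over all external fields of a given Frobenius norm. We do this by an inequality that is exact in every dimension (Theorem 2). The main results are Theorems 6 and 8.

## 2. Whitened BSS model and non-square MDI

Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. Let $\mathcal U_p$ be the orthogonal or the unitary group, respectively. We consider the model

$$
\mathbf x=\Omega\begin{pmatrix}\mathbf z_1\\ \mathbf z_0\end{pmatrix},\qquad \Omega\in\mathcal U_p, \tag{1}
$$

where $\mathbf z_1\in\mathbb F^d$, $1\le d\le p$, contains the signals and $\mathbf z_0$ the noise. The latent vector has mean zero and identity covariance matrix. This is the usual model after whitening with the population covariance matrix.

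The MDI of $\Gamma\in\mathbb F^{d\times p}$ does not depend on the lengths of its rows, so we take every nonzero row to have unit length. With $G=\Gamma\Omega$, Theorem 3 of Lietzén *et al.* (2020) gives

$$
\mathrm{MD}^2(\Gamma,\Omega)=1-\max_\pi\frac1d\sum_{j=1}^d|G_{j,\pi(j)}|^2, \tag{2}
$$

where $\pi$ runs over the permutations of $\{1,\dots,d\}$. We also use the worst-signal version

$$
\mathrm{MD}_\infty^2(\Gamma,\Omega)=1-\max_\pi\min_j|G_{j,\pi(j)}|^2\ \ge\ \mathrm{MD}^2(\Gamma,\Omega).
$$

Unless otherwise stated, $\Omega$ is Haar distributed. We write $V$ for its first $d$ columns and $B$ for its upper left $d\times d$ block, and we set $D=\beta dp/2$.

**Definition 1.** *Let $m\in(0,1]$.*

*(i) The chance level is $Q(m)=\sup_\Gamma \mathbb P(\mathrm{MD}^2(\Gamma,\Omega)\le m)$.*

*(ii) The covering number $N(m)$ is the smallest size of a set of matrices which contains, for every $\Omega\in\mathcal U_p$, some $\Gamma$ with $\mathrm{MD}^2(\Gamma,\Omega)\le m$.*

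*(iii) The information content $R(m)$ is the infimum of the mutual information $I(\Omega;\hat\Gamma)$, in nats, over all random $\hat\Gamma$ with $\mathbb E\,\mathrm{MD}^2(\hat\Gamma,\Omega)\le m$.*

## 3. Extremal property of orthonormal rows

For $A\in\mathbb F^{d\times p}$, let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $AA^*$ and let $e_u$ be their $u$th elementary symmetric polynomial. We set $e_0=1$, and $e_u=0$ for $u>d$. For a partition $\lambda$, let $e_\lambda=\prod_ie_{\lambda_i}$.

**Theorem 2.** *For all $1\le d\le p$ and $k\ge1$, the moment $M_k(A)=\mathbb E(\operatorname{Re}\operatorname{tr}AV)^{2k}$ is a linear combination of the $e_\lambda$ with nonnegative coefficients. Consequently, if $\|A\|_F^2\le d$, then for all real $t$,*

$$
\mathbb E\exp(t\operatorname{Re}\operatorname{tr}AV)\le\mathbb E\exp(t\operatorname{Re}\operatorname{tr}B). \tag{3}
$$

Expansions of such averages in the $e_\lambda$, and the use of a triangular invariant operator, go back to James (1955, 1968). What we need is the sign pattern of the operator.

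*Proof of Theorem 2.* The function $M_k$ is invariant under multiplication of $A$ by elements of $\mathcal U_d$ and $\mathcal U_p$. It is therefore a symmetric homogeneous polynomial of degree $k$ in the $\sigma_j$. Hence $M_k=\sum c_\lambda e_\lambda$ with unique coefficients, where $\lambda$ runs over the partitions of $k$ with parts at most $d$.

Let $E$ run over the $p\times p$ matrix units and, if $\beta=2$, also over $i$ times these. Define

$$
\partial_Ef=\frac{d}{dt}f(A+tAE)\Big|_{t=0},\qquad \mathcal Df=\sum_E\frac{d^2}{dt^2}f(A+tAE)\Big|_{t=0}.
$$

Since $\sum_E(\operatorname{Re}\operatorname{tr}AEV)^2=\|VA\|_F^2=e_1$, we have

$$
\mathcal DM_k=2k(2k-1)\,e_1M_{k-1},\qquad M_0=1. \tag{4}
$$

We next compute $\mathcal De_\lambda$. Sums of this kind do not depend on the choice of the real orthonormal basis $\{E\}$, so we may take $A=(\operatorname{diag}(\sqrt{\sigma_j})\ \ 0)$. Write $H=E+E^*$ and $\sigma_S=\prod_{j\in S}\sigma_j$. Expanding in principal minors,

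$$
e_u(A+tAE)=\sum_{S\subset\{1,\dots,d\},\,|S|=u}\sigma_S\det\left[I+tH+t^2EE^*\right]_{S,S}.
$$

We have $\sum_E(EE^*)_{jj}=\beta p$ and $\sum_EH_{jj}H_{ll}=4\delta_{jl}$. For $j\neq l$, we also have $\sum_E|H_{jl}|^2=2\beta$. It follows that

$$
\mathcal De_u=2\beta u(p-u+1)e_u,\qquad \sum_E\partial_Ee_u\,\partial_Ee_v=4\sum_{|S|=u,\,|S'|=v}|S\cap S'|\,\sigma_S\sigma_{S'}.
$$

For $u\ge v$, the last sum satisfies

$$
\sum_{S,S'}|S\cap S'|\,\sigma_S\sigma_{S'}=v\,e_ue_v-\sum_{l=1}^v(u-v+2l)\,e_{u+l}e_{v-l}. \tag{5}
$$

To verify (5), take a monomial with $s\le v$ squared variables and $L=u+v-2s$ simple variables, and put $h=v-s$. Its coefficient is $s\binom Lh$ on the left, and $\binom L{h-l}$ in $e_{u+l}e_{v-l}$. Thus (5) reduces to

$$
h\binom Lh=\sum_{j=0}^{h-1}(L-2j)\binom Lj.
$$

This sum telescopes, because $(L-2j)\binom Lj=(j+1)\binom L{j+1}-j\binom Lj$.

The product rule $\mathcal D(fg)=f\mathcal Dg+g\mathcal Df+2\sum_E\partial_Ef\,\partial_Eg$ now gives

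$$
\mathcal De_\lambda=\delta_\lambda e_\lambda-\sum_\nu n_{\lambda\nu}e_\nu .
$$

Here $\delta_\lambda>0$ because the parts of $\lambda$ are at most $p$. Moreover, $n_{\lambda\nu}\ge0$, and $n_{\lambda\nu}=0$ unless $\sum\nu_i^2>\sum\lambda_i^2$.

Suppose that $M_{k-1}$ has nonnegative coefficients. Then (4) yields $\delta_\nu c_\nu\ge\sum_\lambda n_{\lambda\nu}c_\lambda$, and induction on $\sum\nu_i^2$ shows that every $c_\nu\ge0$. The first claim follows by induction on $k$.

If $e_1\le d$, Maclaurin's inequality gives $e_u\le\binom du=e_u(1,\dots,1)$. Hence $M_k(A)\le M_k((I_d\ \ 0))$. The odd moments vanish, so summing the exponential series gives (3). □

## 4. Asymptotic behavior

We first define the rate in parametric form.

**Definition 3.** *Let $\gamma\in[0,1]$. For $w\in(0,1)$, put $c=1-\gamma+\gamma w$ and*

$$
a=\frac{c\sqrt{1-w^2}}{2w},\qquad r=\sqrt{\frac{1-w}{1+w}}\left(1-\frac{\gamma w(1-w)}{2c}\right), \tag{6}
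$$

$$
J=\frac{(1-w)(2-\gamma+\gamma w)}4-\Big(1-\frac\gamma2\Big)\log w+\frac{\log c}{2\gamma}+(1-\gamma)\log\frac{1+w}2. \tag{7}
$$

*For $\gamma=0$, the third term of (7) is read as $(w-1)/2$. For $\gamma=1$, these formulas cover only $a<1/2$, and for $a\ge1/2$ we put*

$$
w=0,\qquad r=1-\frac1{4a},\qquad J=\frac14+\frac12\log(2a).
$$

*We write $r_\gamma(a)$ for $r$ as a function of $a$. We let $J_\gamma(m)$ be the value of $J$ at which $r^2=1-m$, and $J_\gamma(1)=0$.*

In particular, $J_0(m)=\log(1/m)$, and $J_1$ is the function displayed in the Introduction. The following lemma shows that the definition is valid.

**Lemma 4.** *The function $r_\gamma$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,1)$. Let $F_\gamma(a)=2\int_0^ar_\gamma$. Then*

$$
J_\gamma(1-r^2)=2ar-F_\gamma(a),\qquad r=r_\gamma(a). \tag{8}
$$

*The function $J_\gamma$ is continuous, decreasing and convex on $(0,1]$.*

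*Proof of Lemma 4.* Let $\varphi=ar=(1-w)\{2c-\gamma w(1-w)\}/(4w)$. Differentiation gives

$$
\frac{da}{dw}=-\frac{1-\gamma+\gamma w^3}{2w^2\sqrt{1-w^2}},\qquad \frac{d\varphi}{da}=\sqrt{1-w^2}.
$$

The second formula also holds on the added branch for $\gamma=1$, which joins continuously. Thus $w$ is a function of $a\in(0,\infty)$, and $r_\gamma(a)$ is the mean of $\sqrt{1-w^2}$ over $(0,a)$. This integrand is nondecreasing from $0$ to $1$ and is strictly increasing near $a=0$. The first claim follows.

Next,

$$
\frac{d}{dw}(2\varphi-F_\gamma)=2\left(\sqrt{1-w^2}-r\right)\frac{da}{dw}=-\frac c2-\frac{2-\gamma}{2w}+\frac1{2c}+\frac{1-\gamma}{1+w}.
$$

This is the derivative of (7), and both sides of (8) vanish as $w\uparrow1$. On the added branch, both sides have derivative $1/(2a)$ with respect to $a$. This proves (8).

By (8), $J_\gamma'(m)=-a/r=-a^2/\varphi$. The derivative $d\varphi/d(a^2)$ equals $w/c$, or $1/(2a)$ on the added branch, and is nonincreasing in $a$. Hence $\varphi/a^2$ is nonincreasing in $a$. As $a$ decreases with $m$, the function $J_\gamma'$ is nondecreasing. □

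Let $T=\operatorname{Re}\operatorname{tr}B/d$ and $Z(a)=\mathbb E\exp(2aDT)$. Let $\mathbb P_a$ have the density $\exp(2aDT)/Z(a)$ with respect to the Haar measure.

The next lemma is a rectangular version of the Gross–Witten–Wadia computation. We claim no novelty for its method, which is that of loop equations, see Guionnet (2019). We give a proof that covers both fields and all aspect ratios.

**Lemma 5.** *Let $p\to\infty$, $d/p\to\gamma\in[0,1]$ and $a>0$. Then $T\to r_\gamma(a)$ in $\mathbb P_a$-probability, and $D^{-1}\log Z(a)\to F_\gamma(a)$.*

*Proof of Lemma 5.* Let $\mu_k=\operatorname{tr}B^k/d$, so that $\mu_0=1$ and $|\mu_k|\le1$. Define $h_0=a(\mu_1-\bar\mu_1)$ and

$$
h_k=\frac dp\sum_{l=1}^{k-1}\mu_l\mu_{k-l}+\mu_k+a(\mu_{k+1}-\mu_{k-1}),\qquad k\ge1.
$$

We first show that $\mathbb E_a|h_k|^2=O(1/p)$ for each fixed $k$.

Let $\Pi=\operatorname{diag}(I_d,0)$ and $W=\Pi\Omega$. Then $\operatorname{tr}W^k=d\mu_k$ for $k\ge1$, and $WW^*=\Pi$. Let $K$ run over a real orthonormal basis of the skew-Hermitian matrices in $\mathbb F^{p\times p}$, and let $\partial_K$ be the derivative along $\Omega e^{tK}$. For $X\in\mathbb F^{p\times p}$ and skew-Hermitian $Y$, we have

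$$
\sum_KKXK=-\tfrac\beta2\operatorname{tr}(X)I+\left(1-\tfrac\beta2\right)X^\top,
$$

$$
\sum_K\operatorname{tr}(KX)\operatorname{tr}(KY)=-\operatorname{tr}(XY),\qquad \sum_K|\operatorname{tr}KX|^2\le\|X\|_F^2.
$$

The exponent $\Phi=2aDT$ satisfies $\partial_K\Phi=\frac12\beta ap\operatorname{tr}K(W-W^*)$.

Take $\xi_K=\operatorname{tr}KW^k$ if $k\ge1$, and $\xi_K=\operatorname{tr}K\Pi$ if $k=0$. In the first case $\partial_K\xi_K=\sum_{l=1}^k\operatorname{tr}KW^lKW^{k-l}$, and in the second $\partial_K\xi_K=0$. The identities above give

$$
\sum_K(\partial_K\xi_K+\xi_K\partial_K\Phi)=-Dh_k+\varepsilon_k,
$$

where $\varepsilon_k=(1-\beta/2)\sum_{l=1}^k\operatorname{tr}\{(W^l)^\top W^{k-l}\}$. Since $W$ is a contraction of rank $d$, we have $|\varepsilon_k|\le kd$. Multiplying by $\bar h_k$ and integrating by parts,

$$
D\,\mathbb E_a|h_k|^2=\mathbb E_a(\varepsilon_k\bar h_k)+\mathbb E_a\sum_K\xi_K\,\partial_K\bar h_k .
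$$

Here $\sum_K|\xi_K|^2\le d$ and $\sum_K|\partial_K\mu_l|^2\le l^2/d$. By the Cauchy–Schwarz inequality, the right side is $O(d)$, which gives the bound.

Now let $g(y)=\sum_{k\ge1}\mu_k(-y)^k$ for $0<y<1$. This is the average of $-y\lambda/(1+y\lambda)$ over the eigenvalues $\lambda$ of the contraction $B$, so $\operatorname{Re}g\ge-1/2$. The sequences with $|\mu_k|\le1$ and $\operatorname{Re}g\ge-1/2$ form a compact set in the product topology. Every weak limit point of the law of $(\mu_k)$ is carried by such sequences that also solve $h_k=0$ for all $k$, with $d/p$ replaced by $\gamma$. It remains to show that each solution has $\mu_1=r_\gamma(a)$.

By $h_0=0$ and the recursion, all $\mu_k$ are real. Summing $h_k(-y)^k$ over $k\ge1$ gives

$$
a\mu_1=ay+\gamma g^2+\{1-a(y^{-1}-y)\}g,\qquad 0<y<1. \tag{9}
$$

Let $S(y)=2\gamma g+1-a(y^{-1}-y)$. Then $S\to-\infty$ as $y\downarrow0$, while $\liminf_{y\uparrow1}S\ge1-\gamma$.

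Suppose first that $S$ vanishes at some $y\in(0,1)$. Differentiating (9) at this point gives $g=-y^2/(1+y^2)$. Put $w=(1-y^2)/(1+y^2)$, so that $g=-(1-w)/2$. The equation $S=0$ becomes the first equation of (6), and (9) becomes

$$
a\mu_1=ay-\gamma g^2=\frac{c(1-w)}{2w}-\frac{\gamma(1-w)^2}4=a\,r_\gamma(a).
$$

Otherwise $S<0$ throughout, which forces $\gamma=1$. Then $0\le2g+1<a(y^{-1}-y)$, so $g\to-1/2$ as $y\uparrow1$. Hence (9) gives $\mu_1=1-1/(4a)$. With $s=y+y^{-1}$, equation (9) further gives

$$
S^2=a(s-2)\{a(s+2)-2\}.
$$

Letting $s\downarrow2$ shows that $a\ge1/2$. Thus $\mu_1=r_1(a)$ in this case as well.

Finally, $D^{-1}\log Z(a)=2\int_0^a\mathbb E_tT\,dt$, and dominated convergence proves the second claim. □

**Theorem 6.** *Let $\Omega$ be Haar distributed on $\mathcal U_p$, let $p\to\infty$ and $d/p\to\gamma\in[0,1]$, and fix $m\in(0,1)$. Then*

$$
-\frac{2}{\beta dp}\log Q(m)\to J_\gamma(m).
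$$

*The same limit holds with $\mathbb P(\mathrm{MD}^2(\Gamma,\Omega)\le m)$ in place of $Q(m)$, for any $\Gamma$ with orthonormal rows. Both statements remain true with $\mathrm{MD}_\infty$ in place of $\mathrm{MD}$.*

*Proof of Theorem 6.* Put $r=\sqrt{1-m}$. It suffices to prove the upper bound on the probability for MD and all $\Gamma$, and the lower bound for $\mathrm{MD}_\infty$ and orthonormal rows.

For the upper bound, let $\mathcal N$ be a $1/p$-net of the unit sphere of $\mathbb F^d$ with at most $(3p)^{\beta d}$ points. If $\mathrm{MD}^2\le m$, then by (2) some vector $(G_{j,\pi(j)})_j$ has norm at least $r\sqrt d$. Hence some $\theta\in\mathcal N$ satisfies

$$
\operatorname{Re}\sum_j\sqrt d\,\bar\theta_jG_{j,\pi(j)}\ge(1-1/p)\,rd.
$$

The left side is $\operatorname{Re}\operatorname{tr}AV$, where row $\pi(j)$ of $A$ is $\sqrt d\,\bar\theta_j$ times row $j$ of $\Gamma$. In particular, $\|A\|_F^2\le d$. The union bound, Markov's inequality and (3) with $t=\beta ap$ give

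$$
Q(m)\le d!\,(3p)^{\beta d}\,Z(a)\exp\{-2aDr(1-1/p)\}.
$$

The logarithm of $d!\,(3p)^{\beta d}$ is $O(d\log p)=o(D)$. Choose $a$ with $r_\gamma(a)=r$. Lemma 5 and (8) yield $\limsup D^{-1}\log Q(m)\le-J_\gamma(m)$.

For the lower bound, we may take $\Gamma=(I_d\ \ 0)$ by invariance. Fix $0<\varepsilon<(1-r)/2$ and choose $a$ with $r_\gamma(a)=r+2\varepsilon$. Then

$$
\mathbb P(T\ge r+\varepsilon)\ge Z(a)\,e^{-2aD(r+3\varepsilon)}\,\mathbb P_a(|T-r-2\varepsilon|\le\varepsilon), \tag{10}
$$

and the last factor tends to one by Lemma 5.

We pass from the trace to the individual diagonal entries. Let $H=(B+B^*)/2$, and let $U$ be an independent Haar element of $\mathcal U_d$. Conditionally on $B$, all diagonal entries of $UHU^*$ lie within $\varepsilon$ of $T$ with probability at least some $\kappa(\varepsilon)>0$ that does not depend on $d$ or $B$. We check this separately for large and small $d$.

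For large $d$, each entry is a 2-Lipschitz function of a uniform unit vector and has mean $T$. By Lévy's concentration inequality, it deviates by more than $\varepsilon$ with probability at most $C_1e^{-C_2d\varepsilon^2}$, where the constants are universal. A union bound then gives probability at least $1/2$ when $d\ge d_0(\varepsilon)$.

For $d<d_0(\varepsilon)$, the Schur–Horn theorem provides $U_0$ such that $U_0HU_0^*$ has constant diagonal. Every $U$ within operator distance $\varepsilon/2$ of $U_0$ has the required property. The Haar measure of this ball is positive and does not depend on $U_0$.

Since $UBU^*$ has the same law as $B$,

$$
\mathbb P(\mathrm{MD}_\infty^2\le m)\ge\mathbb P\Big(\min_j\operatorname{Re}B_{jj}\ge r\Big)\ge\kappa(\varepsilon)\,\mathbb P(T\ge r+\varepsilon).
$$

By (10), Lemma 5 and (8), the lower limit of $D^{-1}\log\mathbb P(\mathrm{MD}^2_\infty\le m)$ is at least $-J_\gamma(1-(r+2\varepsilon)^2)-2a\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. □

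**Remark 7.** For $\gamma<1$, the parametrization (6)–(7) is analytic and $dr/dw\ne0$, so $J_\gamma$ is real analytic on $(0,1)$. For $\gamma=1$, the rate is twice continuously differentiable, but its third derivative with respect to $r$ jumps from $0$ to $8$ at $r=1/2$. This is the Gross–Witten–Wadia transition, located here at $\mathrm{MD}=\sqrt3/2$. Any positive limiting proportion of noise components removes it.

## 5. An information interpretation for MDI

Theorem 6 holds uniformly over all unmixing matrices. It therefore has consequences for arbitrary estimators, which we derive by the standard arguments of rate-distortion theory, see Cover and Thomas (2006).

**Theorem 8.** *Under the assumptions of Theorem 6,*

$$
\frac{2}{\beta dp}\log N(m)\to J_\gamma(m)\qquad\text{and}\qquad\frac{2}{\beta dp}R(m)\to J_\gamma(m).
$$

*The same holds with $\mathrm{MD}_\infty$ in place of $\mathrm{MD}$.*

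*Proof of Theorem 8.* Choosing $\hat\Gamma$ from a covering set shows that $R(m)\le\log N(m)$. It is thus enough to bound $N$ from above for $\mathrm{MD}_\infty$, and $R$ from below for MD.

Put $r=\sqrt{1-m}$, fix $0<\varepsilon<1-r$, and let $m'=1-(r+\varepsilon)^2$. The $p\times d$ matrices with orthonormal columns have an $\varepsilon$-net $\mathcal V$ in operator norm with $|\mathcal V|\le(3/\varepsilon)^{\beta dp}$. Draw $L$ independent uniform matrices $\Gamma$ with orthonormal rows. At any point of $\mathcal V$, each of them reaches $\mathrm{MD}^2_\infty\le m'$ with the same probability $q$. By Theorem 6, $q=\exp\{-D(J_\gamma(m')+o(1))\}$.

Some point of $\mathcal V$ is missed with probability at most $|\mathcal V|e^{-Lq}$. This is less than one for $L=\lceil(1+\log|\mathcal V|)/q\rceil$. Moving $V$ by $\varepsilon$ changes each entry of $\Gamma V$ by at most $\varepsilon$, so $N(m)\le L$. Since $\log L=-\log q+O(\log p)$, letting $\varepsilon\downarrow0$ gives the upper bound.

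For the lower bound, let $\tau=-J_\gamma'(m)>0$. By convexity, $J_\gamma(u)+\tau u\ge J_\gamma(m)+\tau m$ for all $u\in(0,1]$. For every fixed integer $k$, Theorem 6 gives

$$
\begin{aligned}
\sup_\Gamma\mathbb E\,e^{-\tau D\,\mathrm{MD}^2(\Gamma,\Omega)}&\le\sum_{l=1}^kQ(l/k)\,e^{-\tau D(l-1)/k}\\
&\le\exp\{-D(J_\gamma(m)+\tau m-\tau/k-o(1))\}.
\end{aligned}
$$

The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$ for bounded $f$. We apply it to the joint law of $(\Omega,\hat\Gamma)$ and the product of its marginals, with $f=-\tau D\,\mathrm{MD}^2$. If $\mathbb E\,\mathrm{MD}^2\le m$, we obtain

$$
I(\Omega;\hat\Gamma)\ge D\,(J_\gamma(m)-\tau/k-o(1)),
$$

where the error term does not depend on $\hat\Gamma$. Letting $k\to\infty$ finishes the proof. □

Table 1 converts index values into bits. As $m\downarrow0$, Definition 3 gives $J_\gamma(m)=(1-\gamma/2)\log(1/m)+C_\gamma+o(1)$ for a constant $C_\gamma$. Halving a small MDI therefore takes about $2-\gamma$ additional bits per complex entry. This is already accurate for the step from 0.2 to 0.1.

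Table 1: Limiting information content $J_\gamma(\mathrm{MD}^2)/\log2$, in bits per entry of a complex unmixing matrix. The values are halved in the real case.

| MD | 0.85 | 0.5 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| $\gamma=0$ | 0.47 | 2.00 | 4.64 | 6.64 | 13.29 |
| $\gamma=1/2$ | 0.44 | 1.69 | 3.71 | 5.21 | 10.20 |
| $\gamma=1$ | 0.40 | 1.31 | 2.68 | 3.68 | 7.00 |

This information has to come from the data, which links the MDI to negentropy.

**Corollary 9.** *In Model (1), let $\mathbf z_0$ be standard Gaussian and independent of $\mathbf z_1$. Let $d\eta$ be the Kullback–Leibler divergence of the law of $\mathbf z_1$ from the standard Gaussian law on $\mathbb F^d$. In the complex case, both Gaussian laws are circular. Let $p\to\infty$ and $d/p\to\gamma$, and fix $m\in(0,1)$. If an estimator based on $n$ independent observations satisfies $\mathbb E\,\mathrm{MD}^2(\hat\Gamma,\Omega)\le m$ for every fixed $\Omega\in\mathcal U_p$, then*

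$$
\liminf\frac{n\eta}{p}\ge\frac\beta2J_\gamma(m).
$$

*The sample size and the law of $\mathbf z_1$ may depend on $p$, and the estimator may know this law.*

*Proof of Corollary 9.* Give $\Omega$ the Haar distribution. Let $P_\Omega$ be the law of one observation, and let $P_0$ be the standard Gaussian law on $\mathbb F^p$. By unitary invariance, $\mathrm{KL}(P_\Omega\|P_0)=d\eta$. The data processing inequality gives

$$
R(m)\le I(\Omega;\mathbf x_1,\dots,\mathbf x_n)\le\mathbb E\,\mathrm{KL}(P_\Omega^{\otimes n}\|P_0^{\otimes n})=nd\eta,
$$

and Theorem 8 applies. □

For independent real signals, $\eta$ is their average negentropy. In the real square model, Auddy and Yuan (2023, Theorem 2.1) prove a minimax lower bound of order $\min\{\sqrt{p/n},1\}$ for the analogues of MD and $\mathrm{MD}_\infty$ on the columns of the mixing matrix. Their bound is taken over a class of source distributions and has an unspecified constant. It has the better order as $m\downarrow0$. Corollary 9 holds for each source distribution separately, includes complex and non-square models, and has an explicit constant.

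## 6. Final remarks

In this paper, we determined the chance level, the covering number and the information content of the non-square MDI to first order in the exponent. At this order, nothing is gained by using non-orthogonal rows or by sacrificing some signals in favor of others.

Theorem 2 is exact in every dimension, whereas Theorems 6 and 8 are limits for $p\to\infty$ at a fixed index value. Table 1 should thus be read as an approximation when $p$ is small. Corollary 9 is only a necessary condition, and we have not shown that any estimator attains it. Finding the source distributions for which it is nearly sharp is left for future work.
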